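# The mask decides whether a feature is learned: partial variance reduction in a single-index model

Claude

*Autonomous unpublished manuscript*

**Abstract.** FedPVR applies control variates to the classifier of a network and lets the feature layers drift. In experiments it often outperforms both FedAvg and SCAFFOLD, although its published guarantee only improves as more weights are corrected. We study this gap for a network with one normalised hidden unit, trained with the square loss on a Gaussian single-index task with an even link of information exponent $k\ge4$. All clients participate, and the effective step size is below a dimension-free constant. We give an explicit function of the mask that, when bounded away from zero and positive, determines the number of rounds, including its leading constant for small steps. We then construct two clients for which correcting only the classifier reaches any fixed small excess risk in $\Theta(\log d)$ rounds. With exact gradients, FedAvg with fixed step sizes never learns this task, and SCAFFOLD needs $\Omega(d^{k/2-1})$ rounds. The latter bound extends to every adaptive way of damping the control variates or switching them on and off uniformly across layers, provided the effective step size at most doubles between rounds.

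## 1. Introduction

In federated learning, clients train a shared model by alternating local updates with averaging at a server. When their data differ, the local models of FedAvg [2] drift apart. SCAFFOLD [3] counters this drift with a control variate on every weight.

Li, Schmidt, Alstrøm and Stich [1] proposed FedPVR, which corrects only the weights selected by a mask, in practice the classifier. They report a non-monotone effect: training speeds up as the corrected set shrinks towards the classifier, yet the empty set is the slowest choice. Their bounds cannot produce this ordering, because heterogeneity in the uncorrected weights enters them only as a cost. They point out this gap in their Appendix B.

This raises two questions. How large can the benefit of the mask be? And could a layer-blind compromise, such as weaker control variates or a FedAvg warm start for SCAFFOLD, give the same benefit?

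We answer both in a non-convex model in which a feature must be learned from a random start. Tab. 1 shows the outcome for our example. Our contributions are as follows.

- We derive a growth exponent $\Lambda_p$ for every coordinate-wise mask $p$. Feature drift always contributes a non-negative term, while classifier drift contributes a term of either sign. For positive $\Lambda_p$ we prove matching upper and lower bounds on the number of rounds (Theorem 1).
- We prove a lower bound for adaptive schedules of masks, step sizes and numbers of local steps (Theorem 2).
- We construct an instance in which classifier drift erases the feature and full correction stalls it. The last-layer mask is exponentially faster than every admissible layer-blind schedule. At its step sizes, it is also asymptotically optimal among all schedules of masks (Corollary 1).

*Table 1. Rounds to reach a fixed small excess risk on the example of Sec. 4, with exact gradients, small fixed step sizes and large $d$.*

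| Corrected weights | Rounds |
|---|---|
| None (FedAvg, at least two local steps) | never |
| Classifier only (FedPVR) | about $R^\star=\Theta(\log d)$ |
| Classifier and a fixed fraction $q<1$ of the feature weights (evenly spread target) | about $R^\star/(1-q)$ |
| All (SCAFFOLD) | $\Omega(d^{k/2-1})$ |
| All, with a common time-varying strength in $[0,1]$ | $\Omega(d^{k/2-1})$ |

## 2. Related work

### 2.1. Federated learning

Local steps on heterogeneous data are already known to help feature learning. The closest result is by Collins et al. [4], who show that FedAvg recovers a shared linear representation where distributed gradient descent does not. Their clients have different tasks, and the diversity of the local classifiers drives learning. Our clients share one labelling rule, and in our example this diversity prevents learning.

Bao et al. [5] prove benefits of local steps for convolutional networks. Xu et al. [6] show that heterogeneity can suppress spurious directions in matrix sensing. These works do not treat masked control variates.

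Classifier bias is addressed in practice by recalibration [7] or by freezing the classifier [8]. Our starting point, the second-order expansion of local steps, is standard [9, 10].

### 2.2. Variance reduction

Full correction has accelerated guarantees for strongly convex problems [11] and sharp rates under Hessian similarity [12]. Zhu et al. [13] apply the correction within an optimisation subspace.

Khandelwal et al. [14] connect the weakness of SCAFFOLD in deep learning to the edge of stability. Our obstruction is different, since it persists at arbitrarily small steps.

Two-stage methods run FedAvg before a drift-free method [15, 16]. Our lower bound covers switching between FedAvg and SCAFFOLD on the same model. It does not cover the change of model made in [16].

### 2.3. Single-index models

The information exponent, and the resulting plateau for gradient methods, are due to Ben Arous et al. [17]. Reusing data [18] or shifting the inputs [19] can shorten the plateau. The positive term in our exponent averages squared differences between client second moments. This is the signal used by sliced average variance estimation [20], with clients in place of slices. To our knowledge, the dependence on the mask and the lower bound over schedules are new.

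## 3. Method

### 3.1. Problem statement

Let $Z\sim\mathcal N(0,1)$, and let $\hat F_l$ denote the coefficients of a function $F$ in the orthonormal Hermite basis. We write $\operatorname{avg}_i$ for the average over the $N$ clients.

**Assumption 1 (link).** The function $\phi:\mathbb R\to[0,1]$ is even, non-constant and smooth, and each of its derivatives is bounded. Its information exponent $k=\min\{l\ge1:\hat\phi_l\ne0\}$ is at least $4$.

**Assumption 2 (clients).** For an unknown unit vector $\theta\in\mathbb R^d$, the input $X$ of client $i$ has density $\pi_i(\langle\theta,X\rangle)$ with respect to $\mathcal N(0,I_d)$, where $\operatorname{avg}_i\pi_i\equiv1$. On every client, the label given $X$ is $Y\sim\mathrm{Bernoulli}(\phi(\langle\theta,X\rangle))$.

We call $(\phi,\pi_1,\dots,\pi_N)$ the *instance*. It does not depend on $d$. The model $x=(a,w)$ consists of a classifier $a\in\mathbb R$ and feature weights $w\in\mathbb R^d$. The objective is

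$$
f=\operatorname{avg}_i f_i,\qquad f_i(a,w)=\tfrac12\,\mathbb E_i\Big(a\,\phi\big(\langle w,X\rangle/\|w\|\big)-Y\Big)^2 .
$$

All clients share the minimiser $(1,\theta)$. Training starts from $a=1$, with $w$ uniform on the unit sphere. We track the alignment and the number of rounds needed to reach accuracy $\epsilon$:

$$
s=\frac{\langle w,\theta\rangle^2}{\|w\|^2},\qquad R_\epsilon=\inf\{r:f(x^r)-f^*\le\epsilon\}.
$$

Throughout, $0<\epsilon<\frac38\operatorname{Var}\phi(Z)$. Such accuracy requires $s>1/2$ (Lemma 1), whereas $\mathbb E s_0=1/d$.

### 3.2. Motivation

Put $A=\mathbb E\phi(Z)^2$. On the plateau $s=0$, the best classifier is $\bar a=\hat\phi_0^2/A\in(0,1)$. Near the plateau, the clients differ to leading order through two numbers:

$$
\alpha_i=\tfrac12\,\mathbb E[\pi_i(Z)(Z^2-1)]\;\mathbb E[\phi(Z)^2(Z^2-1)],\qquad
\delta_i=\hat\phi_0\,(\mathbb E_iY-\hat\phi_0).
$$

The first sets the curvature of $f_i$ along $\theta$, and the second measures label skew. Both average to zero. Let

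$$
\Gamma=\operatorname{avg}_i\alpha_i^2,\qquad \Sigma=\operatorname{avg}_i\alpha_i\delta_i .
$$

**Definition 1 (growth exponent).** For a mask $p=(p_0,\dots,p_d)\in[0,1]^{d+1}$, where $p_0$ belongs to the classifier,

$$
\Lambda_p=\underbrace{\bar a^4\,\Gamma\sum_{l=1}^d(1-p_l)\theta_l^2}_{\text{feature drift}}\;-\;\underbrace{2\bar a\,\Sigma\,(1-p_0)}_{\text{classifier drift}} .
$$

Informally, local steps expand the overlap $\langle w,\theta\rangle$ on some clients and contract it on others. These factors compound, so their average exceeds one, which gives the first term. Meanwhile, a client with more positive labels inflates its classifier and hence its feature gradient. If these are the contracting clients, then $\Sigma>0$ and the second term opposes learning.

### 3.3. Masked variance reduction

Client $i$ stores a vector $v_i$, initially zero, and $v=\operatorname{avg}_iv_i$. A round with $K$ local steps, local step size $\eta_l>0$, global step size $\eta_g\ge1$ and mask $p$ starts from $y_{i,0}=x$ and computes

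$$
\begin{aligned}
y_{i,j+1}&=y_{i,j}-\eta_l\big(g_i(y_{i,j})-p\odot(v_i-v)\big),\qquad 0\le j<K,\\
v_i^+&=\tfrac1K\textstyle\sum_{j<K}g_i(y_{i,j}),\\
x^+&=x+\eta_g\operatorname{avg}_i(y_{i,K}-x).
\end{aligned}
$$

Here $g_i$ is an unbiased gradient of $f_i$ with variance at most $\sigma^2$.

For a fixed binary mask this is FedPVR as analysed in [1, Appendix B], with control variates $p\odot v_i$. The masks $\mathbf 0$ and $\mathbf 1$ give FedAvg and SCAFFOLD, and $K=1$ gives centralised gradient descent. Fractional entries damp the correction.

*Table 2. Notation. A round index is added when these quantities vary.*

| Symbol | Meaning |
|---|---|
| $\tau=K\eta_l\eta_g$ | effective step size |
| $t=(K-1)\eta_l\le\tau$ | time over which clients drift |
| $m=\max_{0\le l\le d}(1-p_l)$ | distance of the mask from SCAFFOLD |

A *schedule* chooses $K,\eta_l,\eta_g$ and $p$ in each round, possibly using the whole history and even $\theta$. It is *$\bar\tau$-admissible* if $\tau_r\le\bar\tau$ and $\tau_{r+1}\le2\tau_r$ for all $r$. The analysis in [1] likewise requires a small effective step size.

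### 3.4. Convergence rate

**Theorem 1 (positive exponent).** Let Assumptions 1 and 2 hold, and fix $\lambda>0$. There are $\bar\tau,C>0$, depending only on the instance and $\lambda$, with the following property. Fix $\epsilon$, $K\ge2$ and constant step sizes with $\tau\le\bar\tau$. Each statement below holds with probability tending to one as $d\to\infty$.

- **Upper bound.** If the mask is fixed, $\Lambda_p\ge\lambda$ and $\sigma^2\le1/(d\log^6d)$, then
$$R_\epsilon\le(1+C\tau^{1/k})\frac{\log d}{\tau t\,\Lambda_p}.$$
- **Lower bound.** Let $\sigma=0$ and $\Lambda\ge\lambda$. For every sequence of masks with $\Lambda_{p^r}\le\Lambda$,
$$R_\epsilon\ge(1-C\tau)\frac{\log d}{\tau t\,\Lambda}.$$

In particular, the last-layer mask learns in $O(\log d)$ rounds on every instance with $\Gamma>0$, whatever the label skew. The variance bound is needed only where $|a|\le3$ and $\|w\|\ge1/2$. There, mini-batches of size $O(d^2\log^6d)$ satisfy it.

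**Theorem 2 (lower bound for schedules).** Let Assumptions 1 and 2 hold, let $\sigma=0$, and fix $\lambda>0$. There are $\bar\tau,c,C>0$, depending only on the instance and $\lambda$, with the following property. Take any $\bar\tau$-admissible schedule with $\Lambda_{p^r}\le-\lambda m_r$ for all $r$, and suppose $0<s_0\le\varsigma\le c$.

- **Long plateau.** If $\sum_{r<R}\tau_r\le c\,\varsigma^{1-k/2}$, then $s_R\le3\varsigma$.
- **Loss of the feature.** If $t_rm_r\ge C\varsigma^{k/2-1}$ for all $r$, then for every $R$,
$$s_R\le3\varsigma\exp\Big(-c\sum_{r<R}\tau_rt_rm_r\Big).$$

By Markov's inequality we may take $\varsigma=1/(\omega d)$ with probability at least $1-\omega$. For large $d$, the first statement then gives $R_\epsilon\ge c(\omega d)^{k/2-1}/\bar\tau$.

The hypothesis of Theorem 2 allows the exponent to approach zero, as it does near SCAFFOLD. The proof must therefore also rule out escape through stale control variates and higher-order terms. Both theorems are proved in Appendix B.

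## 4. Setup of the example

**Proposition 1.** For every even $k\ge4$ there is an instance with two clients, information exponent $k$, densities $\pi_\pm\in[\frac14,\frac74]$, and $\Sigma>\Gamma>0$.

*Proof.* Let $\Psi\ge0$ be a non-zero, smooth, even function supported in $[-1,1]$. Let $\chi(z)$ be the positive multiple of $e^{z^2/2}\Psi^{(k)}(z)$ with $\max|\chi|=1$.

For a polynomial $P$, integration by parts shows that $\mathbb E[\chi(Z)P(Z)]$ is a fixed positive multiple of $\int\Psi P^{(k)}$. It vanishes if $\deg P<k$ and is non-zero if $\deg P=k$. Hence $\phi=(1+\chi)/2$ satisfies Assumption 1 with exponent $k$ and $\hat\phi_0=1/2$.

Put $M=\mathbb E\chi^2\in(0,1]$ and

$$
\pi_\pm=1\pm\Big(\tfrac12\chi+\tfrac14(\chi^2-M)\Big).
$$

These are densities with values in $[\frac14,\frac74]$, and their average is $1$.

Let $T=\mathbb E[\chi(Z)^2(Z^2-1)]$. Since $\chi$ is supported in $[-1,1]$, we have $-M\le T<0$. Since $\chi$ is orthogonal to $1$ and $Z^2-1$,

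$$
\alpha_\pm=\pm\frac{T^2}{32},\qquad \delta_\pm=\pm\Big(\frac M8+\frac{\mathbb E\chi^3}{16}\Big).
$$

As $|\mathbb E\chi^3|\le M$, we get $\delta_+\ge M/16>\alpha_+>0$. Therefore $\Sigma=\alpha_+\delta_+>\alpha_+^2=\Gamma>0$. ∎

This split is mild. The two clients have the same support, and a sample's assignment depends only on its class probability.

## 5. Results for the example

### 5.1. Communication rounds

**Corollary 1.** Take the instance of Proposition 1, exact gradients and a sufficiently small $\bar\tau$. In (i)–(iii), fix $K\ge2$ and step sizes with $\tau\le\bar\tau$, and put $R^\star=\log d/(\tau t\,\bar a^4\Gamma)$. These three statements hold with probability tending to one as $d\to\infty$.

1. **(i)** The last-layer mask has $R_\epsilon=(1+O(\tau^{1/k}))R^\star$. Every sequence of masks has $R_\epsilon\ge(1-O(\tau))R^\star$.
2. **(ii)** Suppose $|\theta_l|=d^{-1/2}$ for all $l$. Correcting the classifier and a fraction $q\le q_0<1$ of the feature weights gives $R_\epsilon=(1+O(\tau^{1/k}))R^\star/(1-q)$. Here $\bar\tau$ and the implied constant also depend on $q_0$.
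3. **(iii)** FedAvg, and every other fixed binary mask that omits the classifier, has $R_\epsilon=\infty$ and $s_r\to0$.
4. **(iv)** Fix $\omega\in(0,1)$ and let $d$ be large. With probability at least $1-\omega$, every $\bar\tau$-admissible schedule with $p_0^r\le\min_{l\ge1}p_l^r$ in all rounds has $R_\epsilon\ge c(\omega d)^{k/2-1}/\bar\tau$.

*Proof.* Since $\Sigma>0$, the last-layer mask maximises $\Lambda_p$, with value $\bar a^4\Gamma$. The masks in (ii) have $\Lambda_p=(1-q)\bar a^4\Gamma$. Theorem 1 gives (i) and (ii).

If $p_0\le\min_{l\ge1}p_l$, then $m=1-p_0$ and

$$
\Lambda_p\le m(\bar a^4\Gamma-2\bar a\Sigma)\le-\bar a\Gamma m .
$$

So Theorem 2 applies with $\lambda=\bar a\Gamma$. Its first statement gives (iv). Its second statement, with $m=1$ and $\varsigma=(\log d)/d$, gives (iii). ∎

Statement (iv) includes SCAFFOLD, centralised gradient descent, and every admissible schedule whose masks are multiples of $\mathbf 1$. To beat the polynomial bound, an admissible schedule must at some point correct the classifier more strongly than some feature weight.

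### 5.2. Relation to the FedPVR analysis

Statements (i)–(iv) reproduce the ordering in the ablation of [1]. Among masks that contain the classifier, smaller ones are faster, while the empty mask is worst.

The non-convex bound in [1] measures $\|\nabla f\|^2$, which is already small on the plateau, so it does not conflict with these results. For the excess risk, the dependence on uncorrected heterogeneity is reversed: $R^\star$ is inversely proportional to $\Gamma$.

## 6. Conclusion

In a single-index model, the placement of control variates can separate logarithmically many rounds from polynomially many, and from not learning at all. In our example, no admissible layer-blind compromise between FedAvg and SCAFFOLD recovers the gain.

The results concern one hidden unit and small effective steps, and the lower bounds use exact gradients. They do not exclude other layer-aware remedies, such as freezing the classifier. FedAvg also does not fail on every instance: if $\Sigma<0$, Theorem 1 makes it faster than FedPVR by a constant factor for small steps. Which sign prevails in deep networks remains open.

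# Appendix

## A. Technicalities

We first reduce the objective to two variables. We then introduce a norm in which Taylor remainders stay small relative to the alignment.

The constants $c,C$ and those in $O(\cdot)$ depend only on the instance and, in Secs. B.3–B.5, on $\lambda$. They do not depend on $d$, $\theta$, $K$, the mask or the step sizes. We always take $\bar\tau$ small enough in terms of these constants.

### A.1. Implications of the assumptions

**Lemma 1 (reduced objective).** There are $A_i,B_i\in C^\infty[0,1]$ such that

$$
f_i(x)=L_i(a,s):=\tfrac12a^2A_i(s)-aB_i(s)+\tfrac12\mathbb E_iY^2,
$$

with the following properties.

- **(a)** $A_i(0)=A$, $\;A_i'(0)=\alpha_i$, $\;B_i(0)=A\bar a+\delta_i$, $\;B_i'(0)=0$ and $A_i(1)=B_i(1)$.
- **(b)** $\operatorname{avg}_iA_i\equiv A$. The function $B=\operatorname{avg}_iB_i$ increases from $A\bar a$ to $A$, and $cs^{k/2-1}\le B'(s)\le Cs^{k/2-1}$.
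- **(c)** $f-f^*=\frac A2(a-1)^2+a(A-B(s))$. If $s\le1/2$, this is at least $\frac38\operatorname{Var}\phi(Z)$.

*Proof.* For standard Gaussians $Z,U$ with correlation $\varrho$, Mehler's identity states that $\mathbb E[F(Z)G(U)]=\sum_l\hat F_l\hat G_l\varrho^l$. Apply it with $Z=\langle\theta,X\rangle$ and $U=\langle w,X\rangle/\|w\|$ under the pooled distribution. Since $\phi$ is even,

$$
A_i(s)=\sum_l\widehat{(\pi_i)}_{2l}\,\widehat{(\phi^2)}_{2l}\,s^l,\qquad
B_i(s)=\sum_l\widehat{(\pi_i\phi)}_{2l}\,\hat\phi_{2l}\,s^l .
$$

The coefficients of $\phi$ and $\phi^2$ decay faster than any power, and $0\le\pi_i\le N$. Both series are therefore smooth on $[0,1]$.

Their first two terms, together with $\hat\phi_2=0$, give the values at $0$. At $s=1$ both series equal $\mathbb E[\pi_i\phi^2]$. This proves (a). Averaging gives $\operatorname{avg}_iA_i=A$ and $B(s)=\sum_l\hat\phi_{2l}^2s^l$, which proves (b).

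The formula in (c) follows by subtracting $f(1,\theta)$. Its minimum over $a$ is $(A^2-B^2)/(2A)\ge(A-B)/2$. Finally, $k\ge4$ gives $A-B(s)\ge(1-s^2)\operatorname{Var}\phi(Z)$. ∎

### A.2. A local norm

Put $h=\sqrt{s(1-s)}$. From $\nabla s=2(\langle w,\theta\rangle\theta-sw)/\|w\|^2$ we obtain

$$
\langle\nabla s,w\rangle=0,\qquad \|\nabla s\|^2=\frac{4h^2}{\|w\|^2},\qquad \langle\nabla s,\theta\rangle^2=(1-s)\|\nabla s\|^2. \tag{A.1}
$$

Differentiating the second identity gives

$$
\nabla^2s\,\nabla s=\frac{2(1-2s)}{\|w\|^2}\nabla s-\frac{4h^2}{\|w\|^4}w. \tag{A.2}
$$

Let $\mathcal X=\{x:\ \bar a/2\le a\le2,\ \ 1/2\le\|w\|^2\le2,\ \ 0<s<1\}$. For $x\in\mathcal X$ and $\Delta=(\Delta_a,\Delta_w)$, define

$$
\|\Delta\|_x=\max\{|\Delta_a|,\ \|\Delta_w\|/h(x)\}.
$$

Multiplication by a mask does not increase this norm. We write $O_x(\cdot)$ for bounds in it.

**Lemma 2 (local smoothness).** There are $c_0,C_1>0$ such that, whenever $x\in\mathcal X$ and $\|y-x\|_x\le c_0$, we have $h(x)/2\le h(y)\le2h(x)$, $\;|s(y)-s(x)|\le C_1h(x)^2$, and

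$$
\|\nabla f_i(y)\|_x\le C_1,\quad \|\nabla^2f_i(y)\Delta\|_x\le C_1\|\Delta\|_x,\quad \|\nabla^3f_i(y)[\Delta,\Delta]\|_x\le C_1\|\Delta\|_x^2 .
$$

*Proof.* Let $w_\perp$ be the part of $w$ orthogonal to $\theta$. Then $h=|\langle w,\theta\rangle|\,\|w_\perp\|/\|w\|^2$, which is Lipschitz near $\mathcal X$ with an absolute constant. This gives the first claim for small $c_0$. Thus $\|\nabla s\|\le Ch(x)$ on the ball, which gives the second claim.

By Lemma 1, the Euclidean derivatives of $f_i$ up to order three are bounded on the ball, independently of $d$. Since $\|\Delta\|\le2\|\Delta\|_x$, this handles the $a$-components.

In the $w$-components, any term containing $\Delta_w$ gains a factor $h(x)$. Every other term is a multiple of $\partial_a^l\nabla_wf_i=(\partial_a^l\partial_sL_i)\nabla s$ with $l\le2$, which also has norm $O(h(x))$. ∎

## B. Convergence proofs

### B.1. Additional definitions

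Consider a round starting at $x$. In Secs. B.1 and B.2 we make two assumptions. First, all server iterates so far lie in $\mathcal X$. Second, up to and including this round, every error $g_i-\nabla f_i$ has norm at most $\nu\le\bar\tau$ in the local norm of its round.

Define the tracking error and the initial local direction by

$$
E_i=\nabla f_i(x)-\nabla f(x)-(v_i-v),\qquad D_i=\nabla f_i(x)-p\odot(v_i-v).
$$

Then

$$
D_i=\nabla f(x)+(\mathbf 1-p)\odot(\nabla f_i(x)-\nabla f(x))+p\odot E_i. \tag{B.1}
$$

Put $e=\max_i\|E_i\|_x$, $\;D=\max_i\|D_i\|_x$ and $G=\|\nabla f(x)\|_x$. Lemma 2 gives

$$
D\le G+Cm+e. \tag{B.2}
$$

Finally, define the pooled signal, the exponent at $x$, and the relative progress:

$$
\gamma=\frac{4aB'(s)}{\|w\|^2},\qquad
\Lambda_p(x)=\frac{a^4\Gamma}{\|w\|^4}\sum_{l\ge1}(1-p_l)\theta_l^2-\frac{2a\Sigma(1-p_0)}{\|w\|^2},\qquad
\rho=\frac{s^+-s}{h^2}.
$$

On $\mathcal X$ we have $cs^{k/2-1}\le\gamma\le Cs^{k/2-1}$ and $\|\nabla_wf\|\le C\gamma h$.

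### B.2. Analysis of one round

**Lemma 3 (client drift).** We have $D,e\le C$. All query points and $x^+$ lie in the ball of Lemma 2, and $\|y_{i,j}-x\|_x\le2t(D+\nu)$ for $j<K$. With $H_i=\nabla^2f_i(x)$,

$$
x^+-x=-\tau\nabla f(x)+\tfrac{\tau t}2\operatorname{avg}_iH_iD_i+O_x(\tau t^2D+\tau\nu), \tag{B.3}
$$

$$
e^+\le C(tD+\tau G+\nu). \tag{B.4}
$$

*Proof.* We show by induction over rounds that $\|v_i\|_x\le2C_1+2$. This holds initially and implies $D,e\le C$.

A local step equals

$$
-\eta_l\big(D_i+\nabla f_i(y_{i,j})-\nabla f_i(x)+\text{error}\big).
$$

If $2C_1t\le1$, induction on $j$ gives $\|y_{i,j}-x\|_x\le2j\eta_l(D+\nu)\le c_0$ for $j<K$. Substituting this back,

$$
y_{i,j}-x=-j\eta_lD_i+O_x(t^2D+t\nu).
$$

Taylor expansion with Lemma 2, averaged over $j$, now yields

$$
v_i^+=\nabla f_i(x)-\tfrac t2H_iD_i+O_x(t^2D+\nu).
$$

The corrections sum to zero over the clients, so $x^+=x-\tau\operatorname{avg}_iv_i^+$. This proves (B.3).

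We also have $\|v_i^+\|_x\le C_1+1$. Hence $x^+$ lies in the ball, and the norms at $x$ and $x^+$ agree within a factor of two. This closes the induction.

Finally, $\nabla f_i(x^+)-v_i^+=O_x(tD+\tau G+\nu)$. Subtracting the client average gives (B.4). ∎

**Lemma 4 (progress in one round).**

$$
\rho=\tau\gamma+\tau t\,\Lambda_p(x)+O\Big(\tau t\big[(\sqrt s+\tau)(m+D)+e\big]+\tau^2\gamma+\tau\nu\Big), \tag{B.5}
$$

$$
\big|\|w^+\|^2-\|w\|^2\big|\le C\tau h^2(tD+\tau\gamma)+C\tau\nu, \tag{B.6}
$$

$$
a^+=(1-\tau A)a+\tau B(s)+O(\tau tD+\tau\nu). \tag{B.7}
$$

*Proof.* Eq. (B.7) is the $a$-component of (B.3). The $w$-component gives

$$
\|w^+-w\|^2\le Ch^2\tau^2(\gamma+tD+\nu)^2\le Ch^2\tau^2(\gamma+tD+\nu). \tag{B.8}
$$

At a query point $y$, the gradient $\nabla_wf_i(y)$ is orthogonal to $y_w$ by (A.1). Therefore

$$
|\langle w,\nabla_wf_i(y)\rangle|=|\langle w-y_w,\nabla_wf_i(y)\rangle|\le Ch^2t(D+\nu).
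$$

Summing over the query points, and adding the gradient errors and (B.8), proves (B.6).

For (B.5), write $s^+-s=\langle\nabla s,w^+-w\rangle+O(\|w^+-w\|^2)$ and insert (B.3). The first term of (B.3) contributes $\tau\gamma h^2$. The remainder in (B.3) and the bound (B.8) fit within the stated error. It remains to evaluate the Hessian term.

The chain rule gives

$$
(H_i\Delta)_w=\big(\partial_a\partial_sL_i\,\Delta_a+\partial_s^2L_i\,\langle\nabla s,\Delta_w\rangle\big)\nabla s+\partial_sL_i\,\nabla^2s\,\Delta_w .
$$

By Lemma 1, $\partial_sL_i=\frac12a^2\alpha_i+O(s)$ and $\partial_a\partial_sL_i=a\alpha_i+O(s)$. Using (A.1), (A.2) and $h\le\sqrt s$, we get

$$
\frac{\langle\nabla s,(H_i\Delta)_w\rangle}{2h^2}=\alpha_iJ(\Delta)+O(\sqrt s\,\|\Delta\|_x),\qquad
J(\Delta):=\frac{2a\Delta_a}{\|w\|^2}+\frac{a^2\langle\nabla s,\Delta_w\rangle}{2h^2\|w\|^2}.
$$

The functional $J$ is linear, does not depend on $i$, and satisfies $|J(\Delta)|\le C\|\Delta\|_x$.

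Take $\Delta=D_i$ and consider the three terms of (B.1). The first contributes zero on average, because $\operatorname{avg}_i\alpha_i=0$. The third contributes $O(e)$. For the second, Lemma 1 gives

$$
\nabla f_i-\nabla f=\big(-\delta_i,\ \tfrac12a^2\alpha_i\nabla s\big)+O_x(s).
$$

With $n=\nabla s/\|\nabla s\|$, the value of $J$ on the second term is therefore

$$
-\frac{2a(1-p_0)\delta_i}{\|w\|^2}+\frac{a^4\alpha_i}{\|w\|^4}\sum_{l\ge1}(1-p_l)n_l^2+O(ms).
$$

By (A.1), $n$ is within $\sqrt{2s}$ of $\theta$ or of $-\theta$. Replacing $n_l^2$ by $\theta_l^2$ thus costs $O(m\sqrt s)$. Multiplying by $\alpha_i$ and averaging gives $\Lambda_p(x)$ within the stated error. ∎

**Staying in $\mathcal X$.** By (B.7), $a^+$ is a convex combination of $a$ and a point within $C(\tau+\nu)$ of $[\bar a,1]$. Hence

$$
\operatorname{dist}(a_r,[\bar a,1])\le C\big(\max_{l<r}\tau_l+\nu\big). \tag{B.9}
$$

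By (B.5), $|\rho|\le C\tau\le1/2$, so $s$ and $1-s$ each change by a factor of at most two per round. To keep the iterates in $\mathcal X$, it therefore suffices to control $\|w\|$. Each proof below does so by induction.

### B.3. Proof of the upper bound in Theorem 1

Put $\vartheta=\tau^{1/k}$ and $\bar R=\lceil2\log d/(\tau t\lambda)\rceil$.

**The good event.** For $d\ge3$, the density of $\langle w^0,\theta\rangle$ is at most $\sqrt{d/(2\pi)}$. Hence $1/(d\log d)\le s_0\le1/2$ with probability $1-o(1)$.

By Markov's inequality, each gradient error exceeds $d^{-1/2}\log^{-2}d$ in Euclidean norm with probability at most $\log^{-2}d$. The first $\bar R$ rounds make $O(NK\bar R)=o(\log^2 d)$ queries, so with probability $1-o(1)$ no error does.

We work on these events. As long as $h^2\ge1/(4d\log d)$, we may take $\nu=2\log^{-3/2}d$. For large $d$ this gives $\nu\le\tau t$ and $\nu\bar R=o(1)$. We verify the condition on $h$ at the end.

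**Growth of the alignment.** Suppose $|\|w\|^2-1|\le\vartheta$ in all rounds so far. At $\|w\|=1$, the exponent $\Lambda_p(x)$ has the form $a(a^3U-V)$ with $U\ge0$. It is positive at $\bar a$, and hence non-decreasing for $a\ge\bar a$. With (B.9), this gives $\Lambda_p(x)\ge\Lambda_p-C\vartheta$.

For $r\ge1$, (B.4) gives $e_r\le C\tau$. By (B.5),

$$
\rho_r\ge(1-C\tau)\tau\gamma_r+\tau t\,(\Lambda_p-C\vartheta-C\sqrt{s_r}).
$$

If $s_r\le\vartheta^2$, the last term merges with $C\vartheta$. Otherwise $\gamma_r\ge c\vartheta^{k-2}$, so $t\le\tau\le C\vartheta^2\gamma_r$ and the last term is absorbed by $\tau\gamma_r/4$. In both cases,

$$
\rho_r\ge\tfrac12\tau\gamma_r+\tau t(\Lambda_p-C\vartheta)\ge c\tau(t+\gamma_r). \tag{B.10}
$$

In particular, $s_r$ increases for $r\ge1$.

**Control of the norm.** Round $0$ changes $\|w\|^2$ by $O(\tau^2)$. By (B.6) and (B.10), round $r\ge1$ changes it by at most

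$$
C\,\frac{t+\tau\gamma_r}{t+\gamma_r}\,(s_{r+1}-s_r)+C\tau\nu .
$$

Over the rounds with $s_r\le\vartheta^2$, the fraction is at most $1$ and the increments of $s$ sum to at most $2\vartheta^2$. Over the other rounds, the fraction is at most $C\vartheta^2$ and the increments sum to at most $1$. The total change is thus at most $C\vartheta^2+o(1)\le\vartheta$, which closes the induction.

**Counting rounds.** For $0\le\rho\le1/2$, a round multiplies the odds $s/(1-s)$ by $1+\rho/(1-\rho s)\ge1+\rho$. Fix $\epsilon'\in(0,1/4)$, and let $r_1$ be the first round with $1-s\le\epsilon'$. Since $s_1\ge1/(2d\log d)$, (B.10) gives

$$
r_1\le\frac{(1+o(1))\log d}{\tau t(\Lambda_p-C\vartheta)} .
$$

**Convergence of the classifier.** From round $r_1$ on, Lemma 2 gives $1-s(y)\le C\epsilon'$ at all query points. Since $A_i(1)=B_i(1)$,

$$
\partial_af_i(y)=A_i(1)(y_a-1)+O(\epsilon').
$$

Put $b=|a-1|$ and $z=\max_i|(v_i)_a|$, and take $d$ so large that $\nu\le\epsilon'$. Induction over the local steps gives $|(y_{i,j})_a-a|\le Ct(b+z+\epsilon')$ for $j<K$. Consequently,

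$$
b^+\le(1-\tau A)b+C\tau t(b+z)+C\tau\epsilon',\qquad z^+\le C(b+tz+\epsilon').
$$

For small $\tau$, the quantity $W=b+\tau^{3/2}z$ therefore satisfies $W^+\le(1-\tau A/2)W+C\tau\epsilon'$.

After $O(\tau^{-1}\log(1/\epsilon'))$ further rounds we have $b\le C\epsilon'$, and Lemma 1(c) gives $f-f^*\le C\epsilon'$. Choose $\epsilon'=\epsilon/C$. The number of extra rounds does not depend on $d$. For large $d$, the total is thus at most $(1+C\vartheta)\log d/(\tau t\Lambda_p)\le\bar R$.

Throughout these rounds, $s\ge1/(2d\log d)$. Also, $1-s$ at most halves per round, so it stays above a constant independent of $d$. The condition $h^2\ge1/(4d\log d)$ is therefore maintained at every step of the induction. ∎

### B.4. Proof of the lower bound in Theorem 1

Here $\nu=0$. With probability $1-o(1)$, we have $0<s_0\le(\log d)/d$. Let $R'$ be the first round with $s>\log^{-2}d$. Lemma 1(c) gives $R'\le R_\epsilon$. If $R'\ge\log^{3/2}d$, the claim holds for large $d$, so assume otherwise.

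By (B.6) and induction, $\|w^r\|^2=1+O(\log^{-1/2}d)$ for $r\le R'$. For large $d$, (B.7) gives $|a_r-\bar a|\le(1-\tau A)^r+C\tau$. Moreover, $e_0\le C$, and $e_r\le C\tau$ for $r\ge1$.

Before round $R'$, both $\gamma_r$ and $\sqrt{s_r}$ are $o(1)$. Hence (B.5) yields

$$
\log\frac{s_{r+1}}{s_r}\le(1-s_r)\rho_r\le\tau t\big(\Lambda+C\tau+C(1-\tau A)^r\big).
$$

Summing over $r<R'$ gives

$$
(1-o(1))\log d\le R'\tau t(\Lambda+C\tau)+Ct .
$$

Since $\Lambda\ge\lambda$, the claim follows. ∎

### B.5. Proof of Theorem 2

Here $\nu=0$. Put $\mu=\varsigma^{k/2-1}$ and $b_r=|a_r-\bar a|$. We prove by induction that

$$
s_r\le3\varsigma,\qquad \big|\|w^r\|^2-1\big|\le\sqrt\varsigma. \tag{B.11}
$$

This holds at $r=0$. Assume it for all $r<R$.

In these rounds, Lemma 1 and (B.2) give

$$
\gamma_r\le C\mu,\qquad G_r\le C(b_r+\mu),\qquad D_r\le C(m_r+b_r+e_r+\mu). \tag{B.12}
$$

We also have $\Lambda_{p^r}(x^r)\le-\lambda m_r+Cm_r(b_r+\sqrt\varsigma)$. Insert these bounds in (B.5). For small $\bar\tau$ and $\varsigma$, the errors of order $(\sqrt\varsigma+\bar\tau)\tau_rt_rm_r$ are absorbed by the negative term. Since $1-s_r\ge1/2$, we obtain

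$$
\log\frac{s_{r+1}}{s_r}\le-\tfrac\lambda4\tau_rt_rm_r+C\tau_rt_r(b_r+e_r)+C\tau_r\mu. \tag{B.13}
$$

**A potential function.** The middle term of (B.13) can be positive even when $m_r=0$. We charge it to the decrease of $W_r=b_r+\tau_re_r$.

By (B.7), (B.4) and $\tau_{r+1}\le2\tau_r$,

$$
b_{r+1}\le(1-A\tau_r)b_r+C\tau_r(t_rD_r+\mu),\qquad
\tau_{r+1}e_{r+1}\le C\tau_r(t_rD_r+\tau_rG_r).
$$

Using (B.12), $A\le1$ and $t_r\le\tau_r\le\bar\tau$, we find a constant $C_2$ such that

$$
W_{r+1}-W_r\le-\tfrac A2\tau_r(b_r+e_r)+C_2\tau_r(t_rm_r+\mu). \tag{B.14}
$$

Set $\kappa=\min\{1/4,\lambda/(8C_2)\}$ and $\Phi_r=\log s_r+\kappa W_r$. Choose $\bar\tau$ so that the constant $C$ in (B.13) satisfies $C\bar\tau\le\kappa A/4$. Adding (B.13) to $\kappa$ times (B.14) gives

$$
\Phi_{r+1}-\Phi_r\le-u_r+C_3\tau_r\mu,\qquad u_r:=c_1\tau_r(t_rm_r+b_r+e_r)\in[0,1], \tag{B.15}
$$

for constants $c_1,C_3>0$.

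Since $W_0\le2$, we have $\Phi_0\le\log\varsigma+1/2$. Also $\log s_r\le\Phi_r$ for all $r$. Finally, (B.6) and (B.12) give

$$
\big|\|w^{r+1}\|^2-\|w^r\|^2\big|\le Cs_r(u_r+\tau_r\mu). \tag{B.16}
$$

**Long plateau.** Suppose $C_3\mu\sum_{r<R}\tau_r\le1/2$. Then (B.15) gives

$$
s_r\le3\varsigma\exp\Big(-\sum_{l<r}u_l\Big)\qquad\text{for all }r\le R .
$$

As $u\le2(1-e^{-u})$ on $[0,1]$, telescoping yields $\sum_{r<R}s_ru_r\le6\varsigma$. By (B.16), $|\|w^R\|^2-1|\le C\varsigma\le\sqrt\varsigma$. This proves (B.11) at round $R$, and with it the first statement.

**Loss of the feature.** Suppose instead that $t_rm_r\ge2C_3\mu/c_1$ for all $r$. Then $C_3\tau_r\mu\le u_r/2$. With no restriction on $R$, (B.15) gives

$$
s_r\le3\varsigma\exp\Big(-\tfrac12\sum_{l<r}u_l\Big)\qquad\text{for all }r\le R .
$$

Hence $\sum_{r<R}s_ru_r\le12\varsigma$, and (B.16) again closes the induction. The second statement follows from $u_r\ge c_1\tau_rt_rm_r$. ∎

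**Remark (the exponent is attained).** Take $K=1$, $p=\mathbf 1$, $\sigma=0$ and constant $\tau$. Then (B.5) gives $s^+-s\ge\frac12\tau\gamma h^2\ge c\tau s^{k/2}(1-s)$, and (B.6) bounds the total change of $\|w\|^2$ by $C\tau$. Doubling an alignment $s\le1/4$ thus takes $O(s^{1-k/2}/\tau)$ rounds. Summing over the doublings, $s$ exceeds $1/4$ within $O(s_0^{1-k/2}/\tau)$ rounds. So the power of $\varsigma$ in the first statement of Theorem 2 cannot be improved.
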